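# The depth of the valleys in the modularity landscape

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modularity function $Q$ usually has many high-scoring partitions, and its landscape is often called rugged or glassy. Here, we ask how much modularity must be given up to pass from one partition to another by moving one node at a time. First, we show that in any network a partition of modularity $q$ can be turned into any partition of modularity $q'\ge q$ without falling below $q-\Delta(q,q')-4v$. The function $\Delta$ is explicit, and $v$ is the largest share of the total degree held by a module of the target. Second, we show that $\Delta$ is best possible for all $0<q\le q'<1$ in the limit $v\to0$, even in sparse regular graphs where the target is globally optimal. In this limit, the deepest possible valley on the way to the optimum has depth exactly $\frac14\min(Q_{\max},1-Q_{\max})$. Third, if modules may be large but every node holds a vanishing share of the degree, then a path can asymptotically retain $qq'/(q+q')$ for fixed $0<q\le q'$. This is sharp to leading order as $q'\to0$. Finally, in every network the optimum can be reached from any partition with a loss of $O(\sqrt{1-Q_{\max}})$, and this order is attained.

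## I. Introduction

Dividing a network into modules is one of the basic ways of describing its large-scale structure. A standard approach searches for a partition $P$ with a high value of the modularity [1],

$$
Q(P)=\sum_{S\in P}\left[\frac{e_S}{m}-\left(\frac{d_S}{2m}\right)^2\right],\tag{1}
$$

where $m$ is the number of edges, $e_S$ is the number inside module $S$, and $d_S$ is the total degree of $S$. Finding the maximum $Q_{\max}$ is NP-hard [2], so in practice the search proceeds by local changes to a partition.

Good, de Montjoye and Clauset [3] showed that such a search faces a large number of dissimilar partitions with nearly equal scores. Their reconstructions of the landscape show a high plateau broken into peaks and valleys, and they argued that $Q$ is glassy on modular networks in particular. However, the number of peaks does not tell us how well the peaks are separated, and neither does a two-dimensional picture. The plateau could be a single highland with shallow dips, or a collection of summits divided by deep gorges.

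Other work has examined the thermodynamics of this landscape [4], counted its local maxima in random ensembles [5], and mapped it in new coordinates [6]. The closest rigorous result is that of Bhamidi et al. [7], who prove an overlap gap property for the stochastic block model, so that valleys of non-vanishing depth do exist. In the other direction, Traag, Waltman and van Eck [8] show that an optimal partition can be reached from the partition into single nodes without any decrease in quality. To our knowledge, the greatest possible depth of a valley has not been studied.

Here, we determine this depth for targets with small modules. For two modularity values $q\le q'$, put

$$
g=q'-q,\qquad y=\min(q,\,1-q'),\qquad 
\Delta(q,q')=\begin{cases}\dfrac{(y-g)^2}{4y}& y>g,\\[2mm] 0& y\le g.\end{cases}\tag{2}
$$

We first prove that, up to a term proportional to the size of the target's largest module, no network has a valley deeper than $\Delta$. We then construct networks in which every path, however long and whatever modules it creates, loses nearly this much. Finally, we treat large modules, for which the worst case is different.

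Several ingredients have precedents. Extracting one target module at a time is an expansion move in the sense of Boykov, Veksler and Zabih [9], and the boundary $1-q=2(1-q')$ in Eq. (2) is the analogue of their factor of two. Maximizing the lowest score along a path is a reconfiguration problem [10]. Switching variables in a random order is a standard tool for such problems [11, 12], and Theorem 3(a) below is a deterministic form of it. Lemma 3 is related to the Ahlswede–Katona bound on sums of squared degrees in bipartite graphs [13], but it must also account for the null model and for arbitrarily large modules.

## II. Passes and Valleys

Let the network have $n$ nodes, degrees $d_i$ and adjacency matrix $A$, whose entries may be nonnegative weights. We use two probability measures on ordered pairs of nodes: the *edge measure* $A_{ij}/2m$ and the *null measure* $d_id_j/4m^2$. Both have marginals $d_i/2m$. We call $d_S/2m$ the *volume* of a set $S$.

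The *weight* of a set of pairs is its edge measure minus its null measure. Equation (1) says that $Q(P)$ is the weight of the pairs that $P$ places together, including the pairs $(i,i)$.

A *single-node move* transfers one node to another module or to a new module of its own. The *pass height* between two partitions is

$$
H(P,P')=\max_{P=P_0,P_1,\dots,P_L=P'}\ \min_{t}\,Q(P_t),
$$

where the maximum is over all sequences of single-node moves. When $Q(P)\le Q(P')$, we call $Q(P)-H(P,P')$ the *depth* of the valley between them.

We will repeatedly use one estimate. If $P$ and $\tilde P$ induce the same partition outside a set of volume $\tau$, then

$$
|Q(P)-Q(\tilde P)|\le4\tau.\tag{3}
$$

Indeed, every pair on which they disagree meets that set, and such pairs have mass at most $2\tau$ under each measure.

## III. A Universal Bound on the Depth

**Theorem 1.** *Let $P$ and $P'$ be partitions of any network, with $Q(P)=q\le q'=Q(P')$. If every module of $P'$ has volume at most $v$, then*

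$$
H(P,P')\ \ge\ q-\Delta(q,q')-4v .
$$

*A path achieving this bound moves each node at most once, and can be computed from $P$ and $P'$ in polynomial time.*

Nothing is assumed about the modules of $P$. The idea is to extract the modules of $P'$ one after another. Suppose that each is still unextracted with probability $t$, independently. A pair that is together only in $P'$ has then been joined with probability $1-t$, while a pair that is together only in $P$ survives with probability $t^2$. The mismatch between a linear gain and a quadratic loss creates the valley.

### A. Choosing the order

A random order would fluctuate by about $\sqrt v$. The following lemma, proved in Appendix A, gives a better one.

**Lemma 1.** *Let $z_i$ and $y_{ij}=y_{ji}$ be real numbers indexed by a finite set $I_0$. For $I\subseteq I_0$, put*

$$
Z(I)=\sum_{i\in I}z_i,\qquad Y(I)=\sum_{i,j\in I,\ i\ne j}y_{ij}.
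$$

*Suppose that $c>0$ and that $tZ(I_0)-t^2Y(I_0)\le c$ for all $t\in[0,1]$. Then a greedy rule deletes the indices one at a time so that every set $I$ encountered satisfies*

$$
Z(I)-Y(I)\le c+\frac1{4c}\sum_{i\in I_0}z_i^2 .
$$

### B. Building the path

*Proof of Theorem 1.* Let $S_i$, $i\in I_0$, be the modules of $P'$. For $I\subseteq I_0$, define a partition $P_I$ as follows. Each $S_i$ with $i\notin I$ is a module, and all other nodes are grouped according to $P$. Thus $P_{I_0}=P$ and $P_\emptyset=P'$.

Consider the pairs inside $S_i$ that $P$ separates. Let $z_i$ be their edge measure and $\tau_i$ their null measure, so that $0\le z_i\le v$. For $i\ne j$, let $y_{ij}$ be the weight of the pairs in $S_i\times S_j$ that $P$ places together. Then

$$
Q(P_I)=q'-Z(I)+\sum_{i\in I}\tau_i+Y(I)\ \ge\ q'-Z(I)+Y(I).\tag{4}
$$

Write $Z=Z(I_0)$, $Y=Y(I_0)$ and $T=\sum_i\tau_i$. Taking $I=I_0$ gives $Z=g+Y+T$.

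We bound $Y$ in two ways. First, it involves only pairs that $P'$ separates. These have edge measure at most $1-q'$, so $Y\le1-q'$. Second, $Y=q-Q(P\wedge P')$, where $P\wedge P'$ is the common refinement. Let $T_0$ be the null measure of the pairs that are together in both partitions. Then $Q(P\wedge P')\ge-T_0$, so $Y\le q+T_0$. Hence $Y\le y+T_0$. Also, $T+T_0$ is the sum of the squared volumes of the $S_i$, which is at most $v$.

For $t\in[0,1]$ it follows that

$$
tZ-t^2Y=tg+t(1-t)Y+tT\ \le\ tg+t(1-t)y+v\ \le\ g+\Delta+v.
$$

The last step holds because the maximum of $tg+t(1-t)y$ on $[0,1]$ is $g+\Delta$.

We apply Lemma 1 with $c=g+\Delta+v$. Since $Y\le Z$, the case $t=1/2$ shows that $c\ge Z/4$. Therefore $\sum_iz_i^2\le vZ\le4cv$. By Eq. (4), every partition $P_I$ in the resulting sequence satisfies

$$
Q(P_I)\ge q'-c-v=q-\Delta-2v .
$$

To pass from $P_I$ to $P_{I\setminus\{i\}}$, move the nodes of $S_i$ into a new module one at a time. Each intermediate partition agrees with one of these two partitions outside a set of volume at most $v/2$. By Eq. (3), this costs at most a further $2v$. ∎

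The same proof allows $y$ in Eq. (2) to be replaced by the measured value $Y=Q(P)-Q(P\wedge P')$. Thus, between two equally good partitions, the depth is at most $4v$ plus a quarter of the modularity lost, if any, in passing to their common refinement.

## IV. Networks with the Deepest Valleys

The path above is only one of many. A search could move nodes repeatedly, or build large temporary modules that belong to neither endpoint. We now show that, in the worst case, none of this helps.

**Theorem 2.** *Let $0<q\le q'<1$ be rational and let $\epsilon>0$. There are integers $k\ge1/\epsilon$ and $d$, and arbitrarily large simple $d$-regular graphs, with two partitions $P,P'$ into $k$ equal modules such that*

$$
Q(P)=\left(1-\tfrac1k\right)q,\qquad Q(P')=\left(1-\tfrac1k\right)q'=Q_{\max},\qquad H(P,P')\le q-\Delta(q,q')+\epsilon .
$$

*If $q<q'$, then $P'$ is the only optimal partition.*

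When $q=q'$, the valley lies between two exact global optima.

### A. A grid of cells

We describe our networks by their connectivity between *cells* of nodes. The following lemma, proved in Appendix B, turns such a description into a sparse simple graph.

**Lemma 2.** *Let $W$ be a symmetric $K\times K$ matrix with nonnegative rational entries and unit row sums, and let $\eta>0$. There is a $d$ such that, for all large $N$, some simple $d$-regular graph on $K$ cells of $N$ nodes has the following property. For any partition, let $f_c$ be the probability vector listing the fraction of cell $c$ in each module, and put*

$$
Q_0=\frac1K\sum_{c,c'}\Big(W_{cc'}-\frac1K\Big)\langle f_c,f_{c'}\rangle,\qquad s=1-\frac1K\sum_c\|f_c\|^2 .
$$

*Then $|Q-Q_0|\le\eta s$.*

Here $0\le s\le1$, and $s=0$ exactly when no cell is divided.

Take $y$ and $g$ from Eq. (2), and put

$$
x=q-y,\qquad z=y+g,\qquad w=1-q'-y .
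$$

The numbers $x,y,z,w$ are nonnegative and sum to one, with $x+y=q$ and $x+z=q'$. Fix an even $k\ge\max(4,\,1/\epsilon,\,2+x/y)$. Arrange $K=k^2$ cells in a $k\times k$ grid, and set

$$
W_{cc'}=x\,\mathbf 1[c=c']+\frac yk\,\mathbf 1[\text{same row}]+\frac zk\,\mathbf 1[\text{same column}]+\frac w{k^2}.
$$

The number $\mu=W_{cc}-1/K$ is positive. Apply Lemma 2 with $\eta<\min(\epsilon,\mu)$. Let $P$ be the partition into rows and $P'$ the partition into columns.

For an arbitrary partition, write $f_{ab}$ for the vector of the cell in row $a$ and column $b$. Let $r_a=\mathbb E_bf_{ab}$, where $\mathbb E$ denotes a uniform average. Define

$$
V=\|\mathbb E_ar_a\|^2,\qquad R=\mathbb E_a\|r_a\|^2-V,\qquad C=\mathbb E_b\|\mathbb E_af_{ab}\|^2-V .
$$

Then

$$
Q_0=x(1-s-V)+yR+zC.\tag{5}
$$

This gives the stated values of $Q(P)$ and $Q(P')$. Appendix C shows that $P'$ is optimal, and uniquely so when $q<q'$. It remains to bound the pass height.

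### B. The bottleneck

If $\Delta=0$, there is nothing to prove. Otherwise $\lambda=z/y$ lies in $[1,2)$. Call row $a$ *heavy* if some module contains at least a fraction $\lambda/2$ of its nodes, and *light* otherwise.

**Lemma 3.** *If exactly half of the rows are heavy, then $R+\lambda C\le\lambda-\lambda^2/4$.*

*Proof.* For probability vectors $r,r'$, put

$$
\omega(r,r')=\sum_S\min\big(r(S),r'(S)\big),\qquad D(r,r')=\lambda\,\omega(r,r')-(1+\lambda)\langle r,r'\rangle .
$$

A product of two numbers in $[0,1]$ is at most their minimum, so $\mathbb E_b\langle f_{ab},f_{a'b}\rangle\le\omega(r_a,r_{a'})$. Averaging over independent rows $a,a'$ gives $C+V\le\mathbb E\,\omega(r_a,r_{a'})$. Since $V=\mathbb E\langle r_a,r_{a'}\rangle$, we obtain

$$
R+\lambda C\ \le\ \mathbb E_a\|r_a\|^2+\mathbb E_{a,a'}D(r_a,r_{a'}).\tag{6}
$$

We divide the right side into two parts.

*Light rows.* If $r$ and $r'$ are both light, then

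$$
\|r-r'\|^2\le\|r-r'\|_\infty\|r-r'\|_1\le\frac\lambda2\cdot2\big(1-\omega(r,r')\big).
$$

Expanding the square and using $\lambda\ge1$ gives $D(r,r')\le\lambda-\|r\|^2-\|r'\|^2$. Let $\ell$ be the mean of $\|r_a\|^2$ over the light rows. These rows, together with the pairs of two light rows, contribute at most

$$
\tfrac12\ell+\tfrac14(\lambda-2\ell)=\lambda/4
$$

to Eq. (6).

*Heavy rows.* Put $\psi(u)=u\max\big(0,\lambda-(1+\lambda)u\big)$. For $u,u'\ge0$ we have

$$
\lambda\min(u,u')-(1+\lambda)uu'\le\psi(u),
$$

because the maximum over $u'$ is attained at $u'=0$ or $u'=u$. Hence $D(r,r')\le\sum_S\psi(r(S))$ for every $r'$.

Three quarters of the ordered pairs contain a heavy row. We bound each of them using a heavy member, taking the first if both are heavy. The remaining contribution to Eq. (6) is then at most the mean, over heavy rows $r$, of

$$
\sum_S\Big[\tfrac12r(S)^2+\tfrac34\psi(r(S))\Big].\tag{7}
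$$

Let $\rho\ge\lambda/2$ be the largest entry of $r$. Then $\psi(\rho)=0$, since $\lambda\ge1$. Every other entry $u$ satisfies $\frac12u^2+\frac34\psi(u)\le\frac34\lambda u$. So expression (7) is at most

$$
\tfrac12\rho^2+\tfrac34\lambda(1-\rho).
$$

This is convex in $\rho\in[\lambda/2,1]$. Its values at the endpoints are $\frac34\lambda-\frac14\lambda^2$ and $\frac12$. The first is at least the second, because $(\lambda-1)(2-\lambda)\ge0$. Adding the $\lambda/4$ from the light rows proves the lemma. ∎

*Proof of Theorem 2.* All $k$ rows are heavy in $P$, and none is heavy in $P'$. A single-node move changes the status of at most one row. Every path therefore visits a partition with exactly $k/2$ heavy rows. At that partition, Eq. (5) and Lemma 3 give

$$
Q\le x+y\left(\lambda-\frac{\lambda^2}4\right)+\eta=q-\frac{(y-g)^2}{4y}+\eta .\qquad∎
$$

### C. Other move sets

Theorem 1 applies to any move set that contains the single-node moves. The valleys of Theorem 2 also survive larger moves. If each move relocates at most $\tau n$ nodes, we can interpolate it by single-node moves of those nodes. Equation (3) then shows that the bound on the pass height rises by at most $4\tau$.

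Good et al. [3] also use merges and splits, which can relocate many nodes at once. Even when arbitrary merges of two modules and two-way splits are allowed, the constant $1/4$ remains sharp as $Q_{\max}\to1$. To see this, take $q=q'=1-y$ with $y<1/2$. A path that falls below $1-2y$ is already low enough, so suppose that it does not.

Every module along the path then has volume at most $\sqrt{2y}$. Each move therefore relocates a fraction $\tau\le\sqrt{y/2}$ of the nodes. The proof of Eq. (3) applies separately to $R$ and $C$, since each is a difference of two measures on pairs with uniform marginals. Interpolating and using Lemma 3, we find a partition on the original path with $R+C\le\frac34+8\tau$. The pass height is thus at most

$$
q-\tfrac14y+6y^{3/2}+\epsilon .
$$

## V. Partitions with Large Modules

When the target has large modules, the term $4v$ in Theorem 1 is no longer negligible. We now determine the worst case at the two ends of the modularity scale.

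### A. Weakly modular networks

**Theorem 3.** *(a) In any network, if $0<Q(P)=q\le q'=Q(P')$, then*

$$
H(P,P')\ \ge\ \frac{qq'}{q+q'}-\frac{3\Pi}{q'},\qquad\text{where }\ \Pi=\sum_i\Big(\frac{d_i}{2m}\Big)^2\le\frac{d_{\max}}{2m}.
$$

*(b) Let $0<q\le q'$ be rational with $q+q'<1/4$, and let $\epsilon>0$. There are arbitrarily large simple regular graphs of a fixed degree with bisections $P,P'$ such that $Q(P)=q$, $Q(P')=q'=Q_{\max}$ and*

$$
H(P,P')\ \le\ \frac1{1-4(q+q')}\cdot\frac{qq'}{q+q'}+\epsilon .
$$

Thus a path between two weak optima may have to give up nearly half of their modularity. With small modules, it need give up only about a quarter.

*Proof of (a).* For a set $I$ of nodes, let $P_I$ group the nodes of $I$ according to $P$ and, separately, the other nodes according to $P'$. Deleting one node from $I$ is a single-node move.

For $i\ne j$, let $p_{ij}$ be the weight of $(i,j)$ if $P$ places the two nodes together, and zero otherwise. Define $p'_{ij}$ in the same way from $P'$. Put $z_i=2\sum_{j\ne i}p'_{ij}$ and $y_{ij}=p_{ij}+p'_{ij}$. Then

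$$
Q(P_I)=q'-Z(I)+Y(I).
$$

Let $\delta\ge-\Pi$ be the total weight of the pairs $(i,i)$. For the full node set, $Z=2(q'-\delta)$ and $Y=q+q'-2\delta$. Hence, for $t\in[0,1]$,

$$
tZ-t^2Y=q'-(1-t)^2q'-t^2q-2t(1-t)\delta\ \le\ q'-\frac{qq'}{q+q'}+\frac\Pi2 .
$$

Take the right side as $c$ in Lemma 1. We have $c\ge q'/2$. Also $|z_i|\le d_i/m$, so $\sum_iz_i^2\le4\Pi$. The total error is at most $\Pi/2+2\Pi/q'\le3\Pi/q'$. ∎

Part (b) is proved in Appendix D.

### B. Strongly modular networks

The squared volumes of the modules of an optimal partition $P^*$ sum to at most $1-Q_{\max}$. We may therefore always take $v=\sqrt{1-Q_{\max}}$ in Theorem 1. For every network and every partition $P$, this gives

$$
Q(P)-H(P,P^*)\ \le\ \tfrac14(1-Q_{\max})+4\sqrt{1-Q_{\max}} .\tag{8}
$$

The square root is necessary. Consider two disjoint cliques of $N$ nodes, together with enough isolated edges that each clique has volume close to a small constant $v$. Let $N\to\infty$. The partition into components shows that $1-Q_{\max}\le2v^2+o(1)$. Let $P$ be obtained from it by merging the two cliques, so that $Q(P)=1-4v^2-o(1)$.

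An optimal partition never joins different components, since separating them increases $Q$. Suppose that, throughout a path from $P$ to $P^*$, each clique had more than $N/2+1$ of its nodes in one module. No single move could change whether these two majority modules coincide. But they coincide in $P$ and not in $P^*$, a contradiction.

At some step, then, one clique has at most $N/2+1$ nodes in every module. At least a fraction $\frac12-o(1)$ of its edges are cut, so $Q\le1-v/2+o(1)$. The depth is at least

$$
v/2-4v^2-o(1).
$$

This matches the order of Eq. (8). It also shows that the error term in Theorem 1 must be linear in $v$.

## VI. Discussion

For networks with an optimal partition whose largest module has vanishing volume, Theorems 1 and 2 give three sharp conclusions.

1. **Deep traps occur only in a band below the optimum.** A partition scoring at most $\max(Q_{\max}/2,\,2Q_{\max}-1)$ can reach the optimum with vanishing loss. At every higher score up to $Q_{\max}$, some network has a valley of non-vanishing depth.

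2. **The greatest depth is $\frac14\min(Q_{\max},1-Q_{\max})$.** It never exceeds $1/8$, and it is largest at $Q_{\max}=1/2$.

3. **Whether the plateau must connect the optima depends on its height.** Ref. [3] defines the plateau as the partitions within 10% of $Q_{\max}$. For a fixed $Q_{\max}>5/7$, any two optima are joined within the plateau. For $0<Q_{\max}<5/7$, they need not be.

The second conclusion has a direct meaning for simulated annealing. Let $d^*$ be the largest loss that any partition must accept in order to reach some global optimum. Hajek's theorem [14] covers annealing on a finite connected state space with reversible moves. It states that, at temperatures $\theta/\ln(t+1)$ with $\theta>0$, the process converges in probability to the set of optima if and only if $\theta\ge d^*$. For single-node moves, Theorem 1 gives

$$
d^*\le\tfrac14\min(Q_{\max},1-Q_{\max})+4v .
$$

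Theorem 2, with $q$ slightly below $q'$, shows that the first term cannot be reduced.

Our results also limit the overlap gap phenomenon of Ref. [7]. A path of single-node moves meets every intermediate value of the number of nodes misplaced relative to its target. There can therefore be no gap between the two endpoints at any modularity level below the pass height.

Several limitations should be kept in mind. The paths are built with knowledge of the target, so they do not provide a way to find the optimum. A valley of depth $O(v)$ may still represent many edges, and may still stop a local search. For large modules, we have found the worst case only to leading order as $Q_{\max}\to0$, and only up to a constant factor as $Q_{\max}\to1$. The exact curve between these ends remains open. So does the exact curve under unrestricted merges and splits.

In closing, we note that degeneracy and ruggedness behave differently. As a network gains modules, its near-optimal partitions multiply [3]. Yet Eq. (8) shows that, as $Q_{\max}$ approaches one, the valleys on the way to the optimum flatten in every network.

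## Appendix A: Proof of the Ordering Lemma

Define

$$
\phi(Z)=\begin{cases}Z-c& Z\le2c,\\ Z^2/4c& Z\ge2c.\end{cases}
$$

This function is convex and continuously differentiable, and $\phi'$ is Lipschitz with constant $1/2c$. For all real $Z$,

$$
\phi(Z)\ge Z-c,\qquad Z\phi'(Z)\ge2\phi(Z).
$$

Put $\Psi(I)=Y(I)-\phi(Z(I))$. The hypothesis gives $\Psi(I_0)\ge0$: use $t=1$ if $Z(I_0)\le2c$, and $t=2c/Z(I_0)$ otherwise.

Suppose that $|I|\ge2$. For $i\in I$, let

$$
G_i=z_i\,\phi'(Z(I))-2\sum_{j\in I\setminus\{i\}}y_{ij}.
$$

The Lipschitz bound on $\phi'$ gives

$$
\Psi(I\setminus\{i\})\ge\Psi(I)+G_i-\frac{z_i^2}{4c}.
$$

Moreover,

$$
\sum_{i\in I}G_i=Z(I)\,\phi'(Z(I))-2Y(I)\ge-2\Psi(I).
$$

Delete an index for which $G_i$ is largest. Then

$$
\Psi(I\setminus\{i\})\ge\Big(1-\frac2{|I|}\Big)\Psi(I)-\frac{z_i^2}{4c}.
$$

The factor in parentheses lies in $[0,1]$. By induction, $\Psi(I)\ge-\sum_{i\notin I}z_i^2/4c$ for every nonempty $I$ encountered. Finally,

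$$
Z(I)-Y(I)=Z(I)-\phi(Z(I))-\Psi(I)\le c-\Psi(I).
$$

The conclusion is trivial for the empty set. ∎

## Appendix B: Sparse Graphs with Prescribed Cells

We use the following consequence of Friedman's theorem [15]. For every even $D\ge4$ and all large $N$, there is a simple $D$-regular graph on $N$ nodes whose nontrivial adjacency eigenvalues have absolute value at most $2\sqrt D$.

Choose $d$ so that $2\sqrt{K/d}\le\eta$ and every nonzero $dW_{cc'}$ is an even integer at least 4. For each such pair of cells, including $c=c'$, use the adjacency matrix of such a graph of degree $dW_{cc'}$ as blocks $(c,c')$ and $(c',c)$ of $A$. Set the other blocks to zero. The resulting graph is simple and $d$-regular.

The matrix $A/d$ preserves the space of vectors that are constant on cells, and acts there as $W$. On the orthogonal complement, its norm is at most the largest row sum of the block norms. This is at most

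$$
\max_c\sum_{c'}\frac{2\sqrt{dW_{cc'}}}d\le2\sqrt{K/d}\le\eta .
$$

With $J$ the all-ones matrix,

$$
Q=\frac1n\sum_S\mathbf 1_S^{\mathsf T}\Big(\frac Ad-\frac Jn\Big)\mathbf 1_S .
$$

Decompose each $\mathbf 1_S$ into its cell averages and a remainder. The cell averages contribute $Q_0$. The remainders have total squared norm $ns$, so they contribute at most $\eta s$ in absolute value. This proves Lemma 2. ∎

## Appendix C: The Optimal Partition of the Grid Network

We first reduce to partitions that divide no cell. Given any partition, assign each whole cell $c$ independently to a module drawn from $f_c$. In expectation, this preserves the off-diagonal terms of $Q_0$ and increases the diagonal terms by a total of $\mu s$. The expected modularity of the new partition is therefore

$$
Q_0+\mu s\ge Q+(\mu-\eta)s.
$$

Since $\eta<\mu$, every optimal partition has $s=0$. For such a partition, Eq. (5) reads

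$$
Q=\big[x(1-V)+y(R+C)\big]+gC.\tag{C1}
$$

Consider a module of $\ell$ cells, with $n_a$ of them in row $a$ and $n'_b$ in column $b$. Its volume is $\ell/k^2$. Per unit volume, its contributions to $1-V$, $R$ and $C$ are respectively

$$
1-\frac\ell{k^2},\qquad \frac{\sum_an_a^2}{\ell k}-\frac\ell{k^2},\qquad \frac{\sum_bn_b'^2}{\ell k}-\frac\ell{k^2}.
$$

The last of these is at most $\min(\ell,k)/k-\ell/k^2\le1-1/k$. Equality throughout requires the module to be a whole column. Thus $C\le1-1/k$, with equality only for $P'$.

Next, we show that the module contributes at most $q(1-1/k)$ per unit volume to the bracket in Eq. (C1).

If $\ell\le k$, we use the fact that two distinct cells share at most one row or column. This gives $\sum_an_a^2+\sum_bn_b'^2\le\ell^2+\ell$. The contribution is at most

$$
x+\frac yk+\ell\left(\frac yk-\frac{x+2y}{k^2}\right).
$$

This is nondecreasing in $\ell$ because $k\ge2+x/y$, and it equals $q(1-1/k)$ at $\ell=k$.

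If $\ell\ge k$, we note that the module's contributions to $R$ and $C$ are the variances of the row averages and column averages of its indicator function. Centered row functions and centered column functions are orthogonal. The two variances therefore sum to at most the variance of the indicator, which is $(\ell/k^2)(1-\ell/k^2)$. The contribution per unit volume is at most $(x+y)(1-\ell/k^2)\le q(1-1/k)$.

The volumes sum to one, so $Q\le(q+g)(1-1/k)=Q(P')$. If $g>0$, equality forces the partition to be $P'$. ∎

## Appendix D: A Network with Four Cells

We prove Theorem 3(b). Arrange four cells in a $2\times2$ grid. Let $W_{cc'}$ equal

- $q+q'$ when $c=c'$;
- $\frac12-q'$ for distinct cells in the same row;
- $\frac12-q$ for distinct cells in the same column;
- $0$ otherwise.

Apply Lemma 2 with $\eta\le\min(q',\epsilon/2)$. For any partition, define the vectors

$$
\alpha=f_{11}+f_{12}-f_{21}-f_{22},\qquad
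\beta=f_{11}-f_{12}+f_{21}-f_{22},\qquad
\gamma=f_{11}-f_{12}-f_{21}+f_{22}.
$$

With $M=1-2(q+q')$, diagonalizing $W$ gives

$$
16\,Q_0=2q\|\alpha\|^2+2q'\|\beta\|^2-M\|\gamma\|^2.\tag{D1}
$$

The partitions $P$ into rows and $P'$ into columns have modularities $q$ and $q'$. Moreover,

$$
\|\alpha\|^2+\|\beta\|^2=2\|f_{11}-f_{22}\|^2+2\|f_{12}-f_{21}\|^2\le8(1-s).
$$

Hence $Q\le q'(1-s)+\eta s\le q'$, and $P'$ is optimal.

We next show that every partition satisfies

$$
\|\alpha\|+\|\beta\|\le2\sqrt2+2\|\gamma\|.\tag{D2}
$$

For each module $S$, consider the $2\times2$ array $f_{ab}(S)$. Reduce the entries on its heavier diagonal by a total of $|\gamma(S)|$, keeping them nonnegative. This changes each of $\alpha(S)$ and $\beta(S)$ by at most $|\gamma(S)|$.

The reduced array has equal diagonal sums. It can therefore be written as $u_a(S)+u'_b(S)$ with nonnegative terms: take $u_a(S)$ to be the entries of a column that contains a smallest entry. Put

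$$
U=\max_a\sum_Su_a(S),\qquad U'=\max_b\sum_Su'_b(S).
$$

Each cell has total mass at most one after the reduction, so $U+U'\le1$. The reduced version of $\alpha$ is $2(u_1-u_2)$, which has norm at most $2\sqrt2\,U$. Likewise, the reduced version of $\beta$ has norm at most $2\sqrt2\,U'$. The triangle inequality gives Eq. (D2).

The quantity $q\|\alpha\|-q'\|\beta\|$ is positive at $P$ and negative at $P'$. A single-node move changes it by at most $\sqrt2\,(q+q')/N$. Every path therefore visits a partition at which its absolute value is at most this amount. With $h=qq'/(q+q')$, we have the identity

$$
q\|\alpha\|^2+q'\|\beta\|^2=h\big(\|\alpha\|+\|\beta\|\big)^2+\frac{\big(q\|\alpha\|-q'\|\beta\|\big)^2}{q+q'} .
$$

Since $8h\le2(q+q')$, we also have $M-8h\ge1-4(q+q')>0$. At that partition, Eqs. (D1) and (D2) give

$$
16\,Q_0\le\max_{t\ge0}\Big[8h(\sqrt2+t)^2-Mt^2\Big]+O(N^{-2})=\frac{16\,hM}{M-8h}+O(N^{-2}).
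$$

Finally, $M\le1$ and $Q\le Q_0+\eta$. For large $N$, this gives $Q\le h/[1-4(q+q')]+\epsilon$. ∎

## References

[1] M. E. J. Newman and M. Girvan, Phys. Rev. E **69**, 026113 (2004).

[2] U. Brandes, D. Delling, M. Gaertler, R. Görke, M. Hoefer, Z. Nikoloski and D. Wagner, IEEE Trans. Knowl. Data Eng. **20**, 172 (2008).

[3] B. H. Good, Y.-A. de Montjoye and A. Clauset, Phys. Rev. E **81**, 046106 (2010); arXiv:0910.0165.

[4] C. P. Massen and J. P. K. Doye, *Thermodynamics of community structure*, arXiv:cond-mat/0610077.

[5] T. Kawamoto and Y. Kabashima, *Counting the number of metastable states in the modularity landscape*, arXiv:1808.07690.

[6] F. Morea, *Partition space maps for community detection*, arXiv:2609.36977.

[7] S. Bhamidi, D. Gamarnik, R. van der Hofstad, N. Litvak, P. Prałat, F. Skerman and Y. Tousinejad, arXiv:2605.10911.

[8] V. A. Traag, L. Waltman and N. J. van Eck, Sci. Rep. **9**, 5233 (2019), supplementary information.

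[9] Y. Boykov, O. Veksler and R. Zabih, IEEE Trans. Pattern Anal. Mach. Intell. **23**, 1222 (2001).

[10] T. Ito, E. D. Demaine, N. J. A. Harvey, C. H. Papadimitriou, M. Sideri, R. Uehara and Y. Uno, Theor. Comput. Sci. **412**, 1054 (2011).

[11] N. Ohsaka, *On approximate reconfigurability of label cover*, preprint (2023).

[12] S. Hirahara and N. Ohsaka, *Asymptotically optimal inapproximability of maxmin k-cut reconfiguration*, in Proc. ICALP (2025).

[13] R. Ahlswede and G. O. H. Katona, Acta Math. Acad. Sci. Hungar. **32**, 97 (1978).

[14] B. Hajek, Math. Oper. Res. **13**, 311 (1988).

[15] J. Friedman, *A proof of Alon's second eigenvalue conjecture and related problems*, Mem. Amer. Math. Soc. **195**, no. 910 (2008).
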